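# The Price of Tightness: Size versus Accuracy in Relaxations of Matching Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic matching of $n$ points has scalable relaxations with $n^2$ variables, such as DS++, and far more accurate lifted relaxations of size $n^4$. Dym, Maron and Lipman asked for the best quadratic relaxation with $O(n^2)$ variables, and for scalable relaxations whose accuracy approaches that of the lifted ones.

We answer both questions in the worst-case sense, for relaxations whose variables are fixed before the energy is given. For energies of total pairwise weight at most one and $n^2\le N\le n^4$, the smallest worst-case gap of a convex quadratic program with $N$ variables has order $\min\{\sqrt n,\,n^2/\sqrt N\}$, up to an additive constant. Our bounds match up to constant factors, except for a factor of at most $\log n$ when $N=n^{3\pm o(1)}$. The lower bound permits arbitrary auxiliary variables and any number of constraints. The same tradeoff holds for semidefinite programs of size $N$. Thus almost $n^3$ variables are essentially no better than $n^2$, and a bounded gap requires $\Omega(n^4)$.

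We also show that on Gaussian energies, with high probability, DS++ is optimal up to a constant factor among such relaxations of size $O(n^2)$.

## 1 Introduction

Many correspondence tasks require minimizing a quadratic energy over the $n\times n$ permutation matrices. The DS++ relaxation [Dym et al. 2017] replaces the energy by a convex quadratic function with the same values on permutations, and minimizes it over the doubly stochastic matrices. The semidefinite program (SDP) of [Kezurer et al. 2015] is stronger, but it has a variable and a sign constraint for every pair of assignments.

Dym et al. end their paper by proposing a search for scalable relaxations nearly as accurate as this SDP, and in particular for the best quadratic program in $O(n^2)$ variables. There is much room for such a search. The variables can be arbitrary functions of the permutation, and the constraints can be arbitrary valid inequalities. This raises the following question:

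**Question:** How much accuracy can be obtained with $N$ variables, for $N$ between $n^2$ and $n^4$?

We answer it for relaxations whose variables do not depend on the energy. This class contains DS++ and the SDP above. The objective may depend on the energy in any way, and may be arbitrarily hard to compute. We prove three results, each for both convex quadratic and semidefinite programs:

1. For energies of total pairwise weight at most one, the optimal worst-case gap stays at order $\sqrt n$ until $N$ is nearly $n^3$. It then decreases like $n^2/\sqrt N$ until it reaches a constant. An explicit quadratic program attains this curve. Our lower bound loses a factor of at most $\log n$, and only near $N=n^3$ (Theorem 1).
2. On Gaussian energies, with high probability, a relaxation of size $N\le n^3/\log^2 n$ improves the gap of DS++ by a factor of at most $O(\sqrt N/n)$. This remains true if its variables are chosen, after seeing the energy, from a fixed list of $e^{n^4}$ candidates (Theorem 2).
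3. A relaxation that is always at least as tight as the SDP of Kezurer et al. has size at least $(\frac12-o(1))n^4$ (Theorem 3).

## 2 Previous work

**Convex reformulation** Convexifying an objective without changing its values on the integer points goes back to [Hammer and Rubin 1970]. [Billionnet et al. 2009] optimize the convexification by an SDP. For permutations, DS++ refines the eigenvalue shift of [Fogel et al. 2013], and DS\* [Bernard et al. 2018] enlarges the family of shifts. These works compare particular relaxations in the original variables, while our lower bounds cover every fixed choice of variables.

**Lifted relaxations** The relaxations of [Adams and Johnson 1994; Kezurer et al. 2015] use all products of two assignment variables. Smaller programs can be obtained by adapting the variables to the coefficients [Kaufman and Broeckx 1978] or to their sparsity pattern [Ferreira et al. 2018]. Such adaptation is outside the model of Theorem 1. Some restriction of this kind is necessary, since the energy itself, used as a single variable, gives an exact relaxation.

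**Lower bounds on size** Our semidefinite model is that of [Lee et al. 2015], who proved superpolynomial lower bounds in it. Exponential or nearly exponential bounds for approximating constraint satisfaction problems were obtained recently [Kothari and Lin 2026; Pelleriti and Pokutta 2026]. These results count constraints, and they determine exponents at best up to constant factors. Our question requires the exact exponent, and our quadratic model does not limit the number of constraints. Like Lee et al., we hide a small instance in a few coordinates and use quantum entropy.

**Tools** Our normalization is that of [Kiefer and Wolfowitz 1960]; a related rescaling is used for SDP lower bounds in [Briët et al. 2015]. We combine the entropy argument for random access codes [Nayak 1999] with the smoothing construction of [Datta and Renner 2009]. Hard energies are then produced by matrix discrepancy, whose relation to quantum communication was developed in [Hopkins et al. 2022]. Here we use the higher-rank form [Bownik 2023] of the Kadison–Singer theorem [Marcus et al. 2015]. We also use the inequality of [Bandeira et al. 2023], with the subspace argument of [Bansal et al. 2023]. The main new ingredient is Lemma 3, which bounds how strongly $N$ variables can concentrate on a pair of assignments.

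## 3 Approach

**Problem statement** We identify a permutation matrix $X\in\Pi_n$ with the permutation $\pi$ satisfying $X_{i\pi(i)}=1$. An energy is a function

$$E(X)=\sum_{ijkl}W_{ijkl}X_{ij}X_{kl}+\mathrm{lin}(X),$$

where $\mathrm{lin}$ is affine. Terms with $i=k$ are linear on $\Pi_n$ and can be moved into $\mathrm{lin}$. We call $E$ *normalized* if

$$\sum_{i\ne k}w_{ik}\le1,\qquad w_{ik}=\max_{j,l}|W_{ijkl}|.$$

For example, any weighted average of pairwise distortion penalties bounded by one is normalized.

We consider two models.

- A *quadratic lifting of size $N$* is any map $\varphi:\Pi_n\to\mathbb R^N$. A relaxation of $E$ minimizes a quadratic function $q$ over a convex set $K\supseteq\varphi(\Pi_n)$, where $q$ is convex on $K$ and $q(\varphi(X))=E(X)$ on $\Pi_n$.
- A *semidefinite lifting of size $N$* is any map $Y$ from $\Pi_n$ to the positive semidefinite $N\times N$ matrices. A relaxation of $E$ minimizes an affine function $q$ over an affine slice of this cone containing $Y(\Pi_n)$, where $q(Y(X))=E(X)$ on $\Pi_n$. Linear inequalities count as $1\times1$ blocks.

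The *gap* of a relaxation with value $L$ is $\min_{\Pi_n}E-L$. In either model, define

$$\Gamma(n,N)=\inf_{\text{liftings of size }N}\ \ \sup_{E\text{ normalized}}\ \ \inf_{\text{relaxations of }E}\ \text{gap},$$

where an empty infimum is $+\infty$.

The SDP of Kezurer et al. has size $O(n^4)$. For each $i\ne k$, its variables representing $X_{ij}X_{kl}$ form a probability distribution on the pairs $j\ne l$; see [Dym et al. 2017, Appendix A]. Its gap on normalized energies is therefore at most $2$. It is also exact on the *one-edge energies*

$$E(X)=c(\pi(i),\pi(k)),\qquad i\ne k,\quad c\text{ symmetric with entries }\pm1.$$

Up to scaling and an additive constant, these are the graph matching energies whose source graph has one edge.

We write $\lesssim$ for inequality up to an absolute constant, and assume throughout that $n$ is sufficiently large. Our main result is

**Theorem 1.** *Let $n^2\le N\le n^4$ and $g(n,N)=\min\{\sqrt n,\,n^2/\sqrt N\}$. In both models,*

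$$\frac{g(n,N)}{\log n}\ \lesssim\ 1+\Gamma(n,N)\ \lesssim\ g(n,N).$$

*The factor $\log n$ can be omitted if $N\le n^3/\log^4n$. It can also be omitted if $N\ge n^{3+\delta}$ for a fixed $\delta>0$, with constants depending on $\delta$. The lower bounds hold already for one-edge energies.*

### 3.1 Convex relaxation

We begin with the upper bound. Partition the target points into $b$ blocks of size at most $s=\lceil n/b\rceil$, and let $\beta(l)$ be the block containing $l$. In addition to $X$ we use the variables

$$Z_{ijk\beta}=X_{ij}\sum_{l\in\beta}X_{kl},\qquad i\ne k.$$

The feasible set $K$ is defined by requiring that $X$ is doubly stochastic, $Z\ge0$, and $\sum_\beta Z_{ijk\beta}=X_{ij}$. There are at most $bn^3$ variables. For $b=1$ the new variables are copies of entries of $X$, so $n^2$ suffice.

For pairs with $w_{ik}>0$ put $a_{ijkl}=W_{ijkl}/w_{ik}$ and $u_{ikl}=\sum_j a_{ijkl}Z_{ijk\beta(l)}$. Our objective is the convex function

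$$q=\mathrm{lin}(X)+\sum_{i\ne k}\frac{w_{ik}}{2\sqrt s}\Big[\sum_l\big(u_{ikl}+\sqrt s\,X_{kl}\big)^2-\sum_{j,l}a_{ijkl}^2Z_{ijk\beta(l)}-s\Big].\tag{1}$$

**Lemma 1.** *For normalized $E$, minimizing (1) over $K$ is a relaxation with gap at most $1+\sqrt s$. A semidefinite lifting of the same size achieves the same bound.*

All lemmas are proved in Appendix A. Taking $b=\max\{1,\lfloor N/n^3\rfloor\}$ gives $s\le\min\{n,4n^4/N\}$, and so $\Gamma(n,N)\le1+2g(n,N)$.

## 4 Comparison with all other relaxations

In this section we prove the lower bounds of Theorem 1. We first show that a small gap gives a representation of the energy with small trace norm. We then find an edge about which the lifting carries little information, and choose costs on that edge for which no such representation exists.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $A_+$ for the positive part of a symmetric matrix. Expectations over $\Pi_n$ are uniform unless a measure is indicated.

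**A common form** Fix a lifting. Put $M(X)=(1,\varphi(X))(1,\varphi(X))^T$ in the quadratic model and $M(X)=1\oplus Y(X)$ in the semidefinite model. Restrict these matrices to the span of their ranges, which has dimension $r\le N+1$. For a probability measure $\mu$ with full support on $\Pi_n$, a *$\mu$-normalization* is a function $\Psi(X)=GM(X)G^T$ with $G$ invertible and $\mathbb E_\mu\Psi=I$.

**Lemma 2.**

1. *Let $\Psi$ be a $\mu$-normalization. If $E$ has a relaxation with finite value $L$, then $E-L=\operatorname{tr}(A\Psi)$ on $\Pi_n$ for a symmetric $A$ with $\|A\|_*\le2(\max E-L)$. Also $1=\operatorname{tr}(A_0\Psi)$ for some $A_0\succeq0$ of trace one.*
2. *For some $\mu$ there is a $\mu$-normalization with $\mathbb E\Psi\preceq2I$ and $\operatorname{tr}\Psi(X)\le2r$ for all $X$.*

In the rest of this section $\Psi$ is as in the second part.

**Independent assignments** Let $m=\lfloor n/16\rfloor$, $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,2m\}$. Draw $y$ uniformly from $[n]^{2m}$. Then draw $\pi$ uniformly among the permutations satisfying $\pi(t)=y_t$ for every $t$ whose value occurs only once in $y$.

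The law of $\pi$ is invariant under relabeling the targets, so $\pi$ is uniform. For $i\in I_1$, $k\in I_2$ and $j\ne l$, a union bound gives

$$\Pr[\pi(i)=j,\ \pi(k)=l\mid y_i=j,\ y_k=l]\ \ge\ 1-4m/n\ \ge\ 3/4.\tag{2}$$

Define

$$\rho(y)=\tfrac12\mathbb E[\Psi\mid y],\qquad \rho_{ijkl}=\mathbb E[\rho\mid y_i=j,\ y_k=l].$$

Then $\operatorname{tr}\rho(y)\le r$ and $\mathbb E\rho\preceq I$. Conditioning on two assignments could increase the operator norm to $n^2$. The next lemma shows that it is often at most about $n+N/n^2$.

**Lemma 3.** *Let $e^2\le\lambda\le n$ and $\Lambda=\log n/\log\lambda$. There are $i\in I_1$, $k\in I_2$ and a set $\mathcal G$ of at least $n^2/4$ pairs $j<l$ such that, for all $(j,l)\in\mathcal G$,*

$$\operatorname{tr}(\rho_{ijkl}-10\lambda nI)_+\lesssim\frac{\Lambda^2N}{n^2},\qquad \|\rho_{ijkl}\|_F^2\lesssim\lambda^4\Lambda N+\Big(\frac{\Lambda^2N}{n^2}\Big)^2.$$

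These matrices have a signed combination with strong cancellation.

**Lemma 4.** *In the setting of Lemma 3 there is a nonzero $h\in\mathbb R^{\mathcal G}$ with*

$$\Big\|\sum_{(j,l)\in\mathcal G}h_{jl}\rho_{ijkl}\Big\|\le\kappa\|h\|_1,\qquad \kappa\lesssim\frac{\Lambda\sqrt N}{n^2}+\sqrt{\frac{\lambda\log n}{n}}.$$

*If $\lambda=e^2$ and $N\le n^3/\log^4n$, one can choose $h$ with $\kappa\lesssim n^{-1/2}$.*

**Proof of Theorem 1** Let $c(j,l)=c(l,j)$ be the sign of $h_{jl}$ wherever $h_{jl}\ne0$, and let all other entries of $c$ be $1$. Suppose that $E=c(\pi(i),\pi(k))$ has a relaxation with value $L$ and finite gap $\gamma$.

Then $\max E-L\le2+\gamma$ and $|L|\le1+\gamma$. By Lemma 2, $E=\operatorname{tr}(A'\Psi)$ with $A'=A+LA_0$ and $\|A'\|_*\le5(1+\gamma)$. By (2), for every $(j,l)\in\mathcal G$,

$$2c(j,l)\operatorname{tr}(A'\rho_{ijkl})=c(j,l)\,\mathbb E[E\mid y_i=j,\ y_k=l]\ \ge\ \tfrac34-\tfrac14.$$

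Multiplying by $|h_{jl}|$ and summing gives

$$\tfrac12\|h\|_1\le2\|A'\|_*\Big\|\sum h_{jl}\rho_{ijkl}\Big\|\le10(1+\gamma)\kappa\|h\|_1.$$

Hence $1+\gamma\ge1/(20\kappa)$.

The choice $\lambda=e^2$ gives $\kappa\lesssim\log n/g(n,N)$ for all $N$, and $\kappa\lesssim n^{-1/2}$ for $N\le n^3/\log^4n$. For $N\ge n^{3+\delta}$ choose $\lambda=n^{\delta/2}$. Then $\Lambda=2/\delta$ and $\lambda\log n/n=o(N/n^4)$, so $\kappa=O_\delta(\sqrt N/n^2)$. Together with Section 3.1 this proves the theorem. ∎

## 5 Generalizations

**Dense random energies** A one-edge energy is easy for a lifting that knows the edge. For dense energies we can prove a lower bound that survives substantial adaptation to the input.

**Theorem 2.** *Let $n^2\le N\le n^3/\log^2n$, and fix a list of at most $e^{n^4}$ quadratic or semidefinite liftings of size $N$. Let all $W_{ijkl}$ be independent standard Gaussians and let $\mathrm{lin}=0$. With probability $1-o(1)$:*

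1. *Every relaxation over every lifting in the list has gap $\gtrsim n^3/\sqrt N$.*
2. *DS++ has gap $\lesssim n^2$.*

For $N=O(n^2)$ the two bounds have the same order. On these energies, refining the convexification, adding constraints and adding $O(n^2)$ fixed auxiliary variables can together improve DS++ by only a constant factor.

**Dominating the SDP** The SDP of Kezurer et al. has value $0$ on every monomial $X_{ij}X_{kl}$ with $i<k$ and $j\ne l$. A fooling-set argument shows that this property alone requires almost the full lifting.

**Theorem 3.** *If each of these monomials has a relaxation with value $0$ over one quadratic or semidefinite lifting of size $N$, then*

$$N\ge\binom n2(n-5)(n-6)-1.$$

The leading term $n^4/2$ is optimal. The $\binom n2n(n-1)$ monomials themselves, constrained to be nonnegative, have the required property in both models.

## 6 Conclusions

We have determined how the best worst-case gap of a fixed lifting depends on its size, up to a logarithmic factor near $N=n^3$. The bounded gap of the lifted SDP on normalized energies cannot be retained at size $o(n^4)$ in either model.

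Our results concern the values of relaxations, and do not limit the quality of the permutations found by a projection step. Two questions remain open. The first is whether the logarithm in Theorem 1 can always be removed. The second is whether the gap on Gaussian energies stays at order $n^2$ when $N$ is much larger than $n^2$.

## A Proofs

**Proof of Lemma 1** At a permutation, $u_{ikl}$ equals $a_{i\pi(i)kl}$ if $\pi(k)\in\beta(l)$, and is zero otherwise. Hence

$$u_{ikl}^2=\sum_ja_{ijkl}^2Z_{ijk\beta(l)},\qquad\sum_lu_{ikl}X_{kl}=a_{i\pi(i)k\pi(k)},\qquad\sum_lX_{kl}^2=1.$$

Expanding the squares in (1) shows that $q=E$ on $\Pi_n$.

On $K$ we have $\sum_{j,l}Z_{ijk\beta(l)}\le s\sum_{j,\beta}Z_{ijk\beta}=s$, so each bracket in (1) is at least $-2s$. By Birkhoff's theorem, $q\ge L:=\min_{\Pi_n}\mathrm{lin}-\sqrt s$ on $K$. Since $\min E\le\min_{\Pi_n}\mathrm{lin}+1$, the gap is at most $1+\sqrt s$.

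We have also shown that $q-L$ is a sum of squares plus an affine function that is nonnegative on $K$. By Farkas' lemma, this affine function agrees on $K$ with a nonnegative combination of $1$ and the variables. On $\Pi_n$ each of these equals its own square, and $1=\sum_jX_{1j}$. Therefore $E-L=\operatorname{tr}(A\varphi\varphi^T)$ for some $A\succeq0$, where $\varphi$ is the vector of variables. Use the lifting $Y=\varphi\varphi^T$ and the objective $L+\operatorname{tr}(AY)$. ∎

**Proof of Lemma 2** Write $t=\max E-L$. If $f=\operatorname{tr}(A\Psi)$ with $A\succeq0$, then $\|A\|_*=\operatorname{tr}A=\mathbb E_\mu f$. The constant $1$ has this form, which gives $A_0$.

In the quadratic model, let $z_0$ minimize $q$ on $\operatorname{conv}\varphi(\Pi_n)$. On this polytope,

$$q(z)-L=(z-z_0)^TQ(z-z_0)+\big[\nabla q(z_0)^T(z-z_0)+q(z_0)-L\big].$$

The first term is a sum of squares of affine functions, by convexity. The second is a nonnegative affine function, by optimality. Both therefore lie in $[0,t]$ on $\Pi_n$.

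The first term is represented by a positive semidefinite matrix of trace at most $t$. For the second, write $\Psi=\psi\psi^T$, where the entries of $\psi$ form an orthonormal basis, in $L^2(\mu)$, of the affine functions of $\varphi$. The second term is $v^T\psi$ with $|v|\le t$, and $1=v_0^T\psi$ with $|v_0|=1$. It is therefore represented by $(vv_0^T+v_0v^T)/2$, whose trace norm is at most $t$.

In the semidefinite model, shrink the slice to the affine hull of $Y(\Pi_n)$, and restrict the matrices to the span of the ranges of the $Y(X)$. The new value is some $L_0\ge L$, and $\mathbb EY$ is strictly feasible. By strong duality, $E-L_0=\operatorname{tr}(A_1Y)$ for some $A_1\succeq0$. Thus $E-L=\operatorname{tr}(A\Psi)$ with $A\succeq0$, and $\operatorname{tr}A\le t$.

For the second part, let $\nu$ maximize $\det\mathbb E_\nu M$ over probability measures. Differentiating toward the point mass at $X$ gives $\operatorname{tr}((\mathbb E_\nu M)^{-1}M(X))\le r$. Let $\mu$ be the average of $\nu$ and the uniform measure. The two claims follow from $\mathbb E_\mu M\succeq\frac12\mathbb EM$ and $\mathbb E_\mu M\succeq\frac12\mathbb E_\nu M$. ∎

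For Lemma 3 we need two auxiliary statements. The first treats a single assignment. The parameters $m,r,\lambda,\Lambda$ are as in Section 4.

**Lemma 5.** *For $y\in[n]^m$ let $R(y)\succeq0$ be $r\times r$ matrices of trace at most $r$. For uniform $y$ put $\bar R=\mathbb ER$, $R_{ij}=\mathbb E[R\mid y_i=j]$ and $\tau=\operatorname{tr}\bar R$. Then*

$$\operatorname*{avg}_{i,j}\ \operatorname{tr}(R_{ij}-\lambda\bar R)_+\lesssim\frac\Lambda n(\tau+1).$$

*Proof.* Assume $\tau>0$. Consider the density matrix $\bigoplus_yR(y)/(n^m\tau)$, with classical registers $\mathsf Y=(\mathsf Y_1,\dots,\mathsf Y_m)$ and an $r$-dimensional register $\mathsf Q$. Let $H$ denote von Neumann entropy.

Every eigenvalue is at most $r/(n^m\tau)$, and $H(\mathsf Q)\le\log r$. Hence $H(\mathsf Y|\mathsf Q)\ge m\log n-\log(r^2/\tau)$. Strong subadditivity gives

$$\sum_i\big(\log n-H(\mathsf Y_i|\mathsf Q)\big)\le\log(r^2/\tau).$$

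The $i$-th summand is the relative entropy of $\omega_i=\bigoplus_jR_{ij}/(n\tau)$ with respect to $\bar\omega=\bigoplus_j\bar R/(n\tau)$. Let $p$ and $p'$ be the masses that these states give to the positive eigenspace of $\omega_i-\lambda\bar\omega$. Then $p-\lambda p'=\operatorname{tr}(\omega_i-\lambda\bar\omega)_+\ge0$. By monotonicity under measurements, the relative entropy is at least

$$p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\ \ge\ p(\log\lambda-1)\ \ge\ \frac{\log\lambda}2\operatorname{tr}(\omega_i-\lambda\bar\omega)_+.$$

The average in the lemma is therefore at most $2\tau\log(r^2/\tau)/(m\log\lambda)$. Finally, $\tau\log(r^2/\tau)\le2\tau\log r+1$ and $r\le n^4+1$. ∎

The second statement lets us apply Lemma 5 to its own error term without losing control of the operator norm. It uses the construction in [Datta and Renner 2009, Lemma 5].

**Lemma 6.** *For $R,S\succeq0$ there is $\Delta\succeq0$ with*

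$$R\preceq2S+2\Delta,\qquad\Delta\preceq2R+2S,\qquad\operatorname{tr}\Delta\le\operatorname{tr}(R-S)_+.$$

*Proof.* Let $T=S+(R-S)_+$, so that $T\succeq R$ and $T\succeq S$. Put $G=S^{1/2}T^{-1/2}$, using the pseudoinverse, and $\Delta=(I-G)R(I-G)^T$. Then $GRG^T\preceq GTG^T=S$. The first two claims follow from $(U\pm V)R(U\pm V)^T\preceq2URU^T+2VRV^T$. For the third,

$$\operatorname{tr}\Delta\le\|(I-G)T^{1/2}\|_F^2=\operatorname{tr}T+\operatorname{tr}S-2\operatorname{tr}(T^{1/2}S^{1/2})\le\operatorname{tr}T-\operatorname{tr}S,$$

where we used $T^{1/2}\succeq S^{1/2}$. ∎

**Proof of Lemma 3** Below, $i$ ranges over $I_1$, $k$ over $I_2$, and $j,l$ over $[n]$. Put $\rho_{ij}=\mathbb E[\rho\mid y_i=j]$ and define $\rho_{kl}$ likewise. Both are $\preceq nI$. Let $z$ be the restriction of $y$ to $I_2$.

For each $i,j,z$, apply Lemma 6 to

$$R=\mathbb E[\rho\mid y_i=j,\ z],\qquad S=\lambda\,\mathbb E[\rho\mid z],$$

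and call the result $\Delta_{ij}(z)$. Its trace is at most $r$. Put $\bar\Delta_{ij}=\mathbb E_z\Delta_{ij}(z)$. Lemma 6, together with Lemma 5 applied to the coordinates $I_1$ for each fixed $z$, gives

$$\bar\Delta_{ij}\preceq2\rho_{ij}+2\lambda I,\qquad\operatorname*{avg}_{i,j}\operatorname{tr}\bar\Delta_{ij}\lesssim\frac{\Lambda N}n.$$

Next apply Lemma 5 to each function $z\mapsto\Delta_{ij}(z)$. The matrices $P_{ijkl}=\big(\mathbb E[\Delta_{ij}\mid y_k=l]-\lambda\bar\Delta_{ij}\big)_+$ satisfy

$$\operatorname*{avg}_{i,j,k,l}\operatorname{tr}P_{ijkl}\lesssim\frac\Lambda n\Big(\frac{\Lambda N}n+1\Big)\lesssim\frac{\Lambda^2N}{n^2}.\tag{3}$$

Averaging $R\preceq2S+2\Delta_{ij}(z)$ over all $z$ with $y_k=l$ yields

$$\begin{aligned}\rho_{ijkl}&\preceq2\lambda\rho_{kl}+2\lambda\bar\Delta_{ij}+2P_{ijkl}\\&\preceq2\lambda\rho_{kl}+4\lambda\rho_{ij}+4\lambda^2I+2P_{ijkl}\\&\preceq10\lambda nI+2P_{ijkl}.\end{aligned}\tag{4}$$

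For the Frobenius estimate, note that $\rho_{ij}\preceq\lambda I+(\rho_{ij}-\lambda\mathbb E\rho)_+$. Thus $\operatorname{tr}\rho_{ij}^2\le\lambda r+n\operatorname{tr}(\rho_{ij}-\lambda\mathbb E\rho)_+$, and the same holds for $\rho_{kl}$. Lemma 5 gives

$$\operatorname*{avg}_{i,j,k,l}\big(\|\rho_{ij}\|_F^2+\|\rho_{kl}\|_F^2\big)\lesssim(\lambda+\Lambda)N.\tag{5}$$

By Markov's inequality, for at least nine tenths of the quadruples the quantities in (3) and (5) are both at most $20$ times their averages. Some pair $(i,k)$ has at least $0.9n^2$ such pairs $(j,l)$, and at least $n^2/4$ of these have $j<l$. They form $\mathcal G$.

The first claim follows from the last line of (4). The second follows from the middle line, since the Frobenius norm is monotone on positive semidefinite matrices. ∎

For Lemma 4 we use three known results on symmetric $r\times r$ matrices $C_1,\dots,C_D$. Write $C(h)=\sum_\alpha h_\alpha C_\alpha$ and $\sigma^2=\|\sum_\alpha C_\alpha^2\|$.

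- **(a)** If $C_\alpha\succeq0$, $\sum C_\alpha\preceq I$ and $\operatorname{tr}C_\alpha\le\theta$ for all $\alpha$, then for every $u\in[0,1]^D$ there is $\xi\in\{0,1\}^D$ with $\|C(u-\xi)\|\le2\sqrt\theta$ [Bownik 2023, (1.3)–(1.4)].
- **(b)** If the $h_\alpha$ are independent symmetric random variables in $[-1,1]$, then $\mathbb E\|C(h)\|\lesssim\sigma\sqrt{\log2r}$. This is the noncommutative Khintchine inequality.
- **(c)** A centered Gaussian symmetric $r\times r$ matrix $\Xi$ satisfies $\mathbb E\|\Xi\|\lesssim\|\mathbb E\Xi^2\|^{1/2}+\|\operatorname{Cov}\Xi\|^{1/2}\log^{3/2}(2r)$, where $\operatorname{Cov}\Xi$ is the covariance matrix of its entries [Bandeira et al. 2023, (1.11)].

Following [Bansal et al. 2023], let $\Phi^2=\sum\|C_\alpha\|_F^2$. Let $\mathcal H\subseteq\mathbb R^D$ be spanned by the eigenvectors of the Gram matrix $(\operatorname{tr}C_\alpha C_{\alpha'})$ with eigenvalue at most $2\Phi^2/D$. Then $\dim\mathcal H\ge D/2$.

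For a standard Gaussian $h$ in $\mathcal H$ we have $\|\operatorname{Cov}C(h)\|\le2\Phi^2/D$. We also have $\mathbb EC(h)^2\preceq\sum C_\alpha^2$, because the difference is the corresponding expectation for $\mathcal H^\perp$. So (c) gives

$$\mathbb E\|C(h)\|\lesssim\sigma+\Phi D^{-1/2}\log^{3/2}(2r).\tag{6}$$

**Proof of Lemma 4** Let $D=|\mathcal G|$ and $C_\alpha=\rho_{ijkl}/n^2$ for $\alpha=(j,l)\in\mathcal G$. Then $\sum C_\alpha\preceq\mathbb E\rho\preceq I$. Split

$$C_\alpha=C'_\alpha+C''_\alpha,\qquad C'_\alpha=\big(C_\alpha-(10\lambda/n)I\big)_+.$$

Both parts are positive semidefinite. By Lemma 3, the $C'_\alpha$ satisfy the hypotheses of (a) with $\theta\lesssim\Lambda^2N/n^4$. Moreover $\|C''_\alpha\|\le10\lambda/n$, so $\sum(C''_\alpha)^2\preceq(10\lambda/n)I$.

By (b) and Markov's inequality, there is a closed set $\Omega\subseteq[0,1]^D$ of volume at least $1/2$ on which

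$$\|C''(u-\tfrac12\mathbf 1)\|\lesssim\sqrt{\lambda\log n/n}.$$

By (a), $\Omega$ is covered by the $2^D$ sets $\{u\in\Omega:\|C'(u-\xi)\|\le2\sqrt\theta\}$. One of them has volume at least $2^{-D-1}$. An $\ell_1$ ball of radius $D/25$ has volume

$$(2D/25)^D/D!\le(2e/25)^D<2^{-D-1}.$$

That set therefore contains two points whose difference $h$ has $\|h\|_1\ge D/25\ge n^2/100$. The triangle inequality gives $\|C(h)\|\lesssim\sqrt\theta+\sqrt{\lambda\log n/n}$. Multiplying by $n^2$ proves the first claim.

Now let $\lambda=e^2$ and $N\le n^3/\log^4n$. Lemma 3 gives $\|C_\alpha\|\lesssim1/n$ and $\|C_\alpha\|_F^2\lesssim N\log n/n^4$. Thus $\sigma^2\lesssim1/n$, and (6) gives $\mathbb E\|C(h)\|\lesssim n^{-1/2}$. If $P$ is the orthogonal projection onto $\mathcal H$, then

$$\mathbb E\|h\|_1=\sqrt{2/\pi}\sum_\alpha\sqrt{P_{\alpha\alpha}}\ \ge\ \sqrt{2/\pi}\,\dim\mathcal H\ \ge\ D/3.$$

Some nonzero outcome therefore satisfies $n^2\|C(h)\|\lesssim n^{-1/2}\|h\|_1$. ∎

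**Proof of Theorem 2** Each $E(X)$ is a centered Gaussian of variance $n^2$. By a union bound, $\max|E|\le2n^{3/2}\sqrt{\log n}$ with probability $1-o(1)$. This is $o(n^3/\sqrt N)$ in the stated range of $N$.

The value of DS++ is at least $n\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue of the symmetrized $n^2\times n^2$ matrix $W$. Indeed, on doubly stochastic matrices its objective dominates $x^T(W-\lambda_{\min}I)x+n\lambda_{\min}$, where $x=\operatorname{vec}X$ [Dym et al. 2017, Lemma 1]. Since $\|W\|\lesssim n$ with probability $1-o(1)$, the second claim follows.

For the first claim we extract independent coefficients from $E$. The representation $X\mapsto X\otimes X$ contains exactly one copy $U$ of the irreducible representation of shape $(n-2,1,1)$, whose dimension is $d=\binom{n-1}2$. By Schur orthogonality, the $D=d^2$ functions $\chi_\alpha=\sqrt d\,U_{uv}$ are orthonormal. They are orthogonal to the entries of the other irreducible blocks, and in particular to constants. The energy is the inner product of $X\otimes X$ with a standard Gaussian matrix. By rotation invariance, the numbers

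$$\zeta_\alpha=\sqrt d\ \mathbb E_X[\chi_\alpha E]$$

are independent standard Gaussians.

Fix a lifting, and let $\Psi_0$ be a normalization for the uniform measure. Put $F_\alpha=\mathbb E[\chi_\alpha\Psi_0]$ and $T=\sum F_\alpha^2$. For every $A\succeq0$, Bessel's inequality gives

$$\operatorname{tr}(AT)\le\mathbb E\|A^{1/2}\Psi_0\|_F^2\le\mathbb E\big[\operatorname{tr}\Psi_0\cdot\operatorname{tr}(A\Psi_0)\big]\le r\max_X\operatorname{tr}(A\Psi_0(X)).$$

As in Pietsch's domination argument, the minimax theorem provides a probability measure $\nu$ with $T\preceq r\,\mathbb E_\nu\Psi_0$.

Let $\mu$ be the average of $\nu$ and the uniform measure, and put $S=\mathbb E_\mu\Psi_0$. Then $S\succeq I/2$ and $S\succeq T/(2r)$. The function $\Psi=S^{-1/2}\Psi_0S^{-1/2}$ is a $\mu$-normalization, and the matrices $C_\alpha=\mathbb E[\chi_\alpha\Psi]$ satisfy

$$\sum C_\alpha^2\preceq2S^{-1/2}TS^{-1/2}\preceq4rI.$$

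Hence $\sigma^2\le4r$ and $\Phi\le2r$. Since $r\le n^3$, inequality (6) gives $\mathbb E\|C(h)\|\lesssim\sqrt N$ on a subspace $\mathcal H$ of dimension $p\ge n^4/9$. None of these objects depends on $W$.

Suppose some relaxation over this lifting has $\max E-L\le t$. By Lemma 2, the orthogonal projection $P\zeta$ onto $\mathcal H$ lies in the convex set

$$K_t=\big\{\sqrt d\,P(\operatorname{tr}AC_\alpha)_\alpha:\ \|A\|_*\le2t\big\}.$$

The support function of $K_t$ is $2t\sqrt d\,\|C(h)\|$, so its Gaussian mean width is $w\lesssim tn\sqrt N$. By Urysohn's inequality, the volume of $K_t$ is at most that of a Euclidean ball of radius $w/\mathbb E|h|$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, and $\mathbb E|h|\ge\sqrt{2p/\pi}$. Bounding the Gaussian density by $(2\pi)^{-p/2}$, we obtain

$$\Pr[P\zeta\in K_t]\le(3w/p)^p.$$

For $t=\varepsilon n^3/\sqrt N$ with a small absolute constant $\varepsilon$, this is at most $e^{-2n^4}$. A union bound over the list shows that, with probability $1-o(1)$, every relaxation has $\max E-L>t$. Since $\max E-\min E=o(t)$, the first claim follows. ∎

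**Proof of Theorem 3** Consider the quadruples $\alpha=(i,j,k,l)$ with $i<k$, $j\ne l$, $|i-j|>2$ and $|k-l|>2$. There are at least $\binom n2(n-5)(n-6)$ of them.

Let $X^\alpha$ send $i$ to $j$ and $k$ to $l$, and match the remaining points in increasing order. Every remaining point moves by at most two positions. The monomial $E_\alpha=X_{ij}X_{kl}$ therefore equals $1$ at $X^\alpha$, and vanishes at $X^{\alpha'}$ for all $\alpha'\ne\alpha$.

In the quadratic model, the proof of Lemma 2 writes $E_\alpha$ as a sum of squares of affine functions of $\varphi$, plus a nonnegative affine function. All of these vanish wherever $E_\alpha$ does, and one of them is nonzero at $X^\alpha$. The vectors $(1,\varphi(X^\alpha))\in\mathbb R^{N+1}$ are therefore linearly independent.

In the semidefinite model, the same proof gives $E_\alpha=\operatorname{tr}(A_\alpha Y)$ with $A_\alpha\succeq0$. Thus $A_\alpha Y(X^{\alpha'})=0$ exactly when $\alpha'\ne\alpha$. For each $\alpha$, choose a column of $Y(X^\alpha)$ that is not annihilated by $A_\alpha$. These columns are linearly independent in $\mathbb R^N$. ∎
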